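# Bregman Proximal Algorithms for Constrained Learning with Optimal Subproblem Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained learning tasks, such as Neyman-Pearson and fair classification, can be solved by calling an unconstrained learner on proximal Lagrangian subproblems. Lin and Deng (2023) showed that $O(1/\varepsilon)$ calls suffice for convex problems and $O(1/\sqrt\varepsilon)$ for strongly convex ones, with subproblem errors that decrease to $\varepsilon^4$ and $\varepsilon^{7/2}$. We give a method that keeps both rates, under the same assumptions, with errors as large as $\varepsilon/\log^2(1/\varepsilon)$. This threshold is sharp, including the logarithm, for deterministic methods whose proximal centers and output are mixtures of trained models. When the complexity is measured through the Lipschitz constants of the individual constraints, a second method reduces the number of calls to $\tilde O(\varepsilon^{-2/3})$ and $\tilde O(\varepsilon^{-1/3})$ at the same tolerance.

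## 1 Introduction

Many learning tasks limit the loss on particular classes or demographic groups. Standard libraries, including gradient boosting machines (GBMs), do not accept such constraints, but they can minimize a reweighted loss. A natural approach is to call the library repeatedly while an outer method adjusts the weights [1]. Its cost depends on the number of calls and on the accuracy demanded of each call.

**Inexact primal-dual methods.** The ABPP method of Lin and Deng [15] adds a Bregman proximal term to the weighted loss. Their main theorem charges order $\sqrt\nu$ for a subproblem error $\nu$, and their rates use errors $k^{-4}$ or $k^{-7}$ at iteration $k$. Related analyses require summable errors [22]. To our knowledge, the best previous tolerance at these rates is that of the inexact dual fast gradient method [6, 18], whose error after $K$ steps grows as $K\nu$. This growth is unavoidable for accelerated methods that see only an inexact gradient oracle [6].

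**Faster rates.** For bilinear games between a ball and a simplex, $\tilde\Theta(\varepsilon^{-2/3})$ exact matrix-vector products are necessary and sufficient [12, 13]. Stable centers of nested convex sets [3] give improved rates on the $\ell_1$ ball under Euclidean regularity [14, 16, 17]. With few constraints, cutting-plane methods are faster still [23]. Our bounds concern arbitrarily many nonlinear, possibly nonsmooth constraints.

**Contributions.**

1. We propose a dyadic Bregman primal-dual proximal point method (DBPP). It has the rates of ABPP, and its error term is only $(1+\log_2K)^2\nu$ (Theorem 1).
2. We prove a matching lower bound. For a natural class of methods, errors of size $\nu$ multiply the number of calls by $(1/\varepsilon)^{\Omega(\sqrt{\nu/\varepsilon})}$ (Theorem 2).
3. We combine the dyadic scheme with a smoothed dual update to obtain the rate $\tilde O(K^{-3/2})$ with an error term of the same order (Theorem 3). This also improves the nonconvex complexity in [15].

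| Method | Calls, convex | Tolerance | Calls, strongly convex | Tolerance |
|---|---|---|---|---|
| ABPP [15] | $\varepsilon^{-1}$ | $\varepsilon^4$ | $\varepsilon^{-1/2}$ | $\varepsilon^{7/2}$ |
| Dual gradient [6, 18] | $\varepsilon^{-2}$ | $\varepsilon$ | $\varepsilon^{-1}$ | $\varepsilon$ |
| Dual fast gradient [6, 18] | $\varepsilon^{-1}$ | $\varepsilon^2$ | $\varepsilon^{-1/2}$ | $\varepsilon^{3/2}$ |
| Corollary 1 | $\varepsilon^{-1}$ | $\varepsilon/\log^2\frac1\varepsilon$ | $\varepsilon^{-1/2}$ | $\varepsilon/\log^2\frac1\varepsilon$ |
| Corollary 2 | $\tilde O(\varepsilon^{-2/3})$ | $\varepsilon/\log^2\frac1\varepsilon$ | $\tilde O(\varepsilon^{-1/3})$ | $\varepsilon/\log^2\frac1\varepsilon$ |

In the convex case, the dual methods are applied after adding a quadratic of size $\varepsilon$. The last row depends on different problem constants (Remark 2).

## 2 Background and preliminaries

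Let $\|\cdot\|$ be the Euclidean norm and $\Delta_n$ the probability simplex. For a matrix $W$, put $\|x\|_W=\|Wx\|$ and $D_W(x,x')=\frac12\|x-x'\|_W^2$. We study
$$\min_{x\in X} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in[m],\tag{2.1}$$
where $X$ is closed and convex, and $f,g_i$ are convex and continuous. The Lagrangian is $\mathcal L(x,y)=f(x)+\langle y,g(x)\rangle$. The notation $\tilde O$ hides logarithmic factors, including powers of $\log m$.

**Definition 1.** A function $F$ is *$\mu$-strongly convex*, $\mu\ge0$, if $F-\mu D_W(\cdot,0)$ is convex on $X$. A map $g$ is *$L_g$-Lipschitz* if $\|g(x)-g(x')\|\le L_g\|x-x'\|_W$ on $X$.

**Definition 2.** A *$\nu$-solver* $\mathrm{Solve}(y,q,\tau)$ returns some $x\in X$ with $\psi(x)\le\inf_X\psi+\nu$, where $\psi=\mathcal L(\cdot,y)+\tau^{-1}D_W(\cdot,q)$.

The errors may be adversarial. As in [15], function values are evaluated exactly. If $X$ has $W$-diameter $D_X$, a $(\delta,\nu')$-approximate solution in the sense of [15] has error at most $\nu=\delta D_X^2/2+\nu'$.

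We write $x^*$ for a solution of (2.1) and $f^*$ for its value. A multiplier is a vector $y^*\ge0$ with $\mathcal L(\cdot,y^*)\ge f^*$ on $X$. A point $x$ is *$\varepsilon$-optimal* if
$$\mathrm{err}(x):=\max\{f(x)-f^*,\ \|[g(x)]_+\|\}\le\varepsilon .$$

The horizon is $K=2^J$ with $J\ge1$. If $2^k$ is the largest power of two dividing $t$, set $\pi(t)=t-2^k$ and $I_t=\{\pi(t)+1,\dots,t\}$.

## 3 The Dyadic Bregman Primal-dual Proximal Point Method

**Why dyadic centers?** In ABPP each center is computed from the previous one, so the last center lies at the end of a chain of $K$ inexact solves. Since $\mathcal L$ is affine in $y$, a block of consecutive Lagrangians adds up to a multiple of a single Lagrangian. One call can therefore recompute a center from the start of a block. With dyadic blocks, every center is at most $J$ solves away from $x_0$.

**Algorithm 1 (DBPP).** Given $x_0\in X$, $y_0\ge0$ and $\tau_0>0$, set $z_0=x_0$, $v_0=y_0$, $w_0=1/\tau_0$ and $\sigma=w_0/L_g^2$. For $t=1,\dots,K$:

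1. Set $\alpha_t=\sqrt{w_{t-1}/w_0}$ and $y_t=[v_{t-1}+\sigma\alpha_tg(z_{t-1})]_+$.
2. Set $x_t=\mathrm{Solve}(y_t,z_{t-1},\alpha_t/w_{t-1})$.
3. Set $v_t=[v_{t-1}+\sigma\alpha_tg(x_t)]_+$.
4. If $t<K$, set $a_t=\sum_{s\in I_t}\alpha_s$ and
$$z_t=\mathrm{Solve}\Big(\frac1{a_t}\sum_{s\in I_t}\alpha_sy_s,\ z_{\pi(t)},\ \frac{a_t}{w_{\pi(t)}}\Big),\qquad w_t=\frac J{J+1}\big(w_{\pi(t)}+\mu a_t\big).$$

With $A_t=\sum_{s\le t}\alpha_s$, output $(\bar x,\bar y)=A_K^{-1}\sum_t\alpha_t(x_t,y_t)$.

Steps 1 and 3 are the mirror-prox update [19]. The blocks are those of the binary indexed tree [8] and of private counting [5, 7]. Their analysis resembles the be-the-leader argument [11]. The prox multi-point method of [12] also uses several earlier centers, for a different purpose.

Our main result follows. All proofs are in the appendix.

**Theorem 1.** *Let $f$ be $\mu$-strongly convex, let $g$ be $L_g$-Lipschitz, and let $\mu\tau_0\le2$. With any $\nu$-solver, Algorithm 1 makes fewer than $2K$ calls, and for all $x\in X$ and $y\ge0$,*
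$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\frac{\tau_0^{-1}D_W(x,x_0)+\frac12\tau_0L_g^2\|y-y_0\|^2}{\frac25K+\frac1{25}\mu\tau_0K^2}+(J+1)^2\nu .$$

**Corollary 1.** *Let $y_0=0$, $\|x^*-x_0\|_W\le D$ and $R\ge\|y^*\|+1$.*

*(a) If $\mu=0$ and $\tau_0=D/(L_gR)$, then $\mathrm{err}(\bar x)\le\dfrac{5L_gDR}{2K}+(J+1)^2\nu$.*

*(b) If $\mu>0$ and $\tau_0=1/\mu$, then $\mathrm{err}(\bar x)\le\dfrac{25(\mu D^2+L_g^2R^2/\mu)}{2K^2}+(J+1)^2\nu$.*

Thus both rates of ABPP hold with $\nu=\varepsilon/(2(J+1)^2)$. We next show that the squared logarithm is needed.

**Definition 3.** A *mixture method* is a deterministic method whose centers and output lie in the convex hull of $x_0$ and the solver's previous answers. It learns about $g$ only through these answers and through free evaluations on this hull. Its multipliers and step sizes are arbitrary.

Every method in the table is a mixture method.

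**Theorem 2.** *Let $L,D,\varepsilon>0$, $0\le\nu\le\varepsilon$, $0\le\mu\le\varepsilon/D^2$ and $\kappa=\frac1{17}\sqrt{\nu/\varepsilon}$. Consider the instances of all sizes with $W=I$, $\mu$-strongly convex $f$, affine $L$-Lipschitz $g$, $\|x^*-x_0\|\le D$ and $\|y^*\|\le2$. If a mixture method finds an $\varepsilon$-optimal point within $N$ calls for every such instance and every $\nu$-solver, then*
$$(N+1)^{1-\kappa}\ge\frac{LD}{8\varepsilon}.$$
*If the violation is measured in the maximum norm and $\|y^*\|_1\le2$, then $(N+1)^{3/2-\kappa}\ge LD/(12\varepsilon)$.*

**Remark 1.** Suppose $Q=LD/(8\varepsilon)\ge2$, taking $D=\sqrt{\varepsilon/\mu}$ in the strongly convex case. Corollary 1 gives $O(Q)$ calls with $\nu$ of order $\varepsilon/\log^2Q$. Conversely, Theorem 2 gives $N+1\ge Q^{1+\kappa}$. Hence $N+1\le CQ$ forces
$$\nu\le289\,\varepsilon\,(\log C/\log Q)^2 .$$
For $\nu=0$ we recover the familiar orders of [20], and we use the standard rotation argument found there. The theorem does not cover extrapolated centers or augmented Lagrangian subproblems.

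## 4 The Smoothed Dyadic Method

We now use a Lipschitz bound for each constraint separately. Consider
$$\min_{x\in X}P(x):=f(x)+\max_{i\in[n]}h_i(x),\qquad n\ge2,$$
where each $h_i$ is convex and $M$-Lipschitz. Assume a minimizer $x^*$ satisfies $\|x^*-x_0\|_W\le D$. Here $\mathcal L(x,p)=f(x)+\langle p,h(x)\rangle$ for $p\in\Delta_n$. Given $K\ge16$ and $\bar\varepsilon>0$, set
$$\Lambda=\log(enK),\quad\eta=\frac1{64\sqrt\Lambda},\quad\bar\beta=\frac{12\Lambda}\eta,\quad\Gamma=\frac{\Lambda\bar\beta}\eta,\quad\rho=400D\sqrt{\frac JK},\quad\theta=\frac\eta{M\rho}.$$

Let $\varpi(u)=u(\log u+\Lambda)+\frac1{nK}$. For a concave piecewise affine function $U$, a matrix $B$ with $n$ rows, and a vector $\beta>0$, define
$$\Phi(U,B,\beta)=\mathbb E_{\xi\sim N(0,I)}\max_{p\in\Delta_n}\Big\{U(p)+\langle p,B\xi\rangle-\sum_i\beta_i\varpi(p_i)\Big\}.$$
Let $\mathsf p(U,B,\beta)$ be the mean of the unique maximizer.

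This is a regularized Steiner point, and Gaussian integration by parts is used as in [3, 14]. We also use optimistic predictions [21], second-order penalties [4] and a weighted entropy [2]. To handle nonlinear constraints, we learn $B$ from the iterates and penalize the variation of the Lagrangian.

**Algorithm 2.** Set $z_0=x_0$, $w_0=K\bar\varepsilon/D^2$ and $U_0=0$, and let $B_0$ have no columns. Throughout, $\beta^t_i=\bar\beta+\|(B_t)_i\|^2/\bar\beta$, where $(B_t)_i$ is row $i$. For $t=1,\dots,K$:

1. Set $p_t=\mathsf p\big(U_{t-1}+\theta\mathcal L(x_{t-1},\cdot),B_{t-1},\beta^{t-1}\big)$.
2. Set $\alpha_t=1/K$ if $t=1$ or $\|z_{t-1}-x_{t-1}\|_W>\rho/2$. Otherwise set $\alpha_t=\min\{1,2\alpha_{t-1}\}$.
3. Set $x_t=\mathrm{Solve}(p_t,z_{t-1},\alpha_t/w_{t-1})$. While $\|x_t-z_{t-1}\|_W>\rho/2$ and $\alpha_t>1/K$, halve $\alpha_t$ and solve again.
4. Set $U_t=U_{t-1}+\alpha_t\theta\mathcal L(x_t,\cdot)$ and $B_t=B_{t-1}$.
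5. If $\alpha_t>1/K$, call $t$ *regular* and do the following.
   - Put $\chi_t=\theta\big(\mathcal L(x_t,\cdot)-\mathcal L(x_{t-1},\cdot)\big)$ and subtract $\alpha_t|\chi_t|/6$ from $U_t$.
   - Put $c_t=\frac{h(x_t)-h(x_{t-1})}{M\rho}$, $d_t=\frac{W(x_t-x_{t-1})}\rho$ and $b_t=(\sqrt{\alpha_t}\,d_t,e_t)$, where $e_t$ is the $t$-th unit vector of $\mathbb R^K$.
   - Orthonormalize $b_t$ against the earlier $b_s$ to get $q_t$. Append the column $Tq_t$ to $B_t$, where the linear map $T$ satisfies $Tb_s=\sqrt{\alpha_s}\,c_s$ for regular $s\le t$.
6. Perform step 4 of Algorithm 1 with $\mu=0$ and $p_s$ in place of $y_s$.

Finally, define the upper models
$$\hat h_i(u)=\min_{\lambda\in\Delta_K}\Big\{\sum_t\lambda_th_i(x_t)+M\Big\|u-\sum_t\lambda_tWx_t\Big\|\Big\}.$$
Output $\bar p=A_K^{-1}\sum_t\alpha_tp_t$ and $\bar x=\sum_t\bar\lambda_tx_t$, where $\bar\lambda$ attains
$$\omega=\min_{\lambda\in\Delta_K}\Big\{\sum_t\lambda_tf(x_t)+\max_i\hat h_i\Big(\sum_t\lambda_tWx_t\Big)\Big\}.\tag{4.1}$$

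**Theorem 3.** *Let $\bar\varepsilon\ge\max\{\Gamma M\rho/K,\ (J+1)^2\nu\}$. Algorithm 2 makes fewer than $3K$ calls to a $\nu$-solver, and for all $x\in X$,*
$$P(\bar x)-\mathcal L(x,\bar p)\le\big(6+\|x-x_0\|_W^2/D^2\big)\bar\varepsilon .$$
*In particular, the smallest admissible $\bar\varepsilon$ gives*
$$P(\bar x)-P(x^*)=O\Big(\frac{MD\log^{7/2}(nK)}{K^{3/2}}+\nu\log^2K\Big).$$

**Corollary 2.** *In (2.1), let $g_i$ be $G_i$-Lipschitz with $G_i>0$, and let $\|x^*-x_0\|_W\le D$. Let $|\cdot|$ be the Euclidean or the maximum norm, and let $M\ge\sum_iG_iy_i^*+|(G_1,\dots,G_m)|$. A point with $f(x)-f^*\le\varepsilon$ and $|[g(x)]_+|\le\varepsilon$ can be found in*
$$N=\tilde O\big(1+(MD/\varepsilon)^{2/3}\big)$$
*calls. If $\mu>0$, then $N=\tilde O\big(1+(M^2/(\mu\varepsilon))^{1/3}\big)$ calls suffice. In both cases $\nu=\varepsilon/(7\log_2^2(2N))$ is admissible.*

**Remark 2.** For the maximum norm, Theorem 2 shows that both exponents are optimal for mixture methods. For the Euclidean norm, $|(G_i)_i|$ can exceed $L_g$ by a factor $\sqrt m$, so neither corollary implies the other. Theorem 3 counts solver calls only. Its constants are large, and the work of computing $\mathsf p$ and (4.1) is not counted.

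Now allow nonconvex constraints $\phi_i\le0$. Following [10], a feasible $\hat x$ is an *$\varepsilon$-Fritz John (FJ) point* if some $(p_0,\dots,p_m)\in\Delta_{m+1}$ satisfies
$$\operatorname{dist}\Big(0,\ p_0\partial f(\hat x)+\sum_ip_i\partial\phi_i(\hat x)+N_X(\hat x)\Big)\le\varepsilon,\qquad|p_i\phi_i(\hat x)|\le\varepsilon^2\quad(i\in[m]).$$

**Corollary 3.** *Let $X$ be compact and $W^\top W$ invertible. Suppose $f$ and all $\phi_i+\varrho D_W(\cdot,0)$, for some $\varrho>0$, are finite and convex near $X$. Suppose $f$ and all $\phi_i$ are $G$-Lipschitz on $X$. From a feasible start, a point within distance $\varepsilon$ of an $\varepsilon$-FJ point can be found by solving $\tilde O(\varepsilon^{-8/3})$ weighted proximal subproblems to accuracy $\tilde\Theta(\varepsilon^2)$.*

No constraint qualification is needed. The corresponding result in [15] uses $O(\varepsilon^{-3})$ subproblems, with accuracy down to order $\varepsilon^7$.

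## 5 DBPP for Supervised Learning

For GBMs, Lin and Deng take $W$ to be the score matrix of the weak learners. Then $D_W(x,q)$ is half the squared distance between two vectors of training scores. Both calls in Algorithm 1 have the same form as their subproblem, so the same library interface applies.

At most $J+1$ centers are needed after each iteration. Block calls have weaker proximal terms and may be more expensive, but blocks of length $2^k$ occur only $K/2^{k+1}$ times. Unlike ABPP, the method fixes its horizon in advance. We report no experiments.

## 6 Conclusion

For mixture methods, the largest subproblem error compatible with the rates $O(1/\varepsilon)$ and $O(1/\sqrt\varepsilon)$ is of order $\varepsilon/\log^2(1/\varepsilon)$. The same tolerance supports the optimal exponents $2/3$ and $1/3$ under individual Lipschitz bounds. A practical version of the second method is left for future work.

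## References

1. A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. ICML, 2018.
2. S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Online auctions and multi-scale online learning. EC, 2017.
3. S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.
4. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. Mach. Learn., 2007.
5. T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. ACM TISSEC, 2011.
6. O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. Math. Program., 2014.
7. C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. STOC, 2010.
8. P. Fenwick. A new data structure for cumulative frequency tables. Softw. Pract. Exp., 1994.
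9. G. H. Hardy, J. E. Littlewood, G. Pólya. *Inequalities*. Cambridge, 1934.
10. Z. Jia, B. Grimmer. First-order methods for nonsmooth nonconvex functional constrained optimization with or without Slater points. arXiv, 2022.
11. A. Kalai, S. Vempala. Efficient algorithms for online decision problems. JCSS, 2005.
12. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347.
13. G. Kornowski, O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.
14. T. Loginov et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
15. Z. Lin, Q. Deng. GBM-based Bregman proximal algorithms for constrained learning. arXiv:2308.10767.
16. D. Martínez-Rubio, C. Guzmán. Stable movement for nondual Lipschitz convex optimization. arXiv:2609.20701.
17. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
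18. I. Necoara, A. Patrascu, A. Nedić. Complexity certifications of first order inexact Lagrangian methods for general convex programming. arXiv:1506.05328.
19. A. Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. SIAM J. Optim., 2004.
20. Y. Ouyang, Y. Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. Math. Program., 2021.
21. A. Rakhlin, K. Sridharan. Online learning with predictable sequences. COLT, 2013.
22. J. Rasch, A. Chambolle. Inexact first-order primal-dual algorithms. Comput. Optim. Appl., 2020.
23. Y. Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. SIAM J. Optim., 2022.

## A Auxiliary Lemmas

**Lemma 1.** *Let $F$ be $w$-strongly convex and let $z\in X$ satisfy $F(z)\le\inf_XF+\epsilon$. For $x\in X$ and $0<s<1$,*
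$$F(x)\ge F(z)+(1-s)wD_W(x,z)-\epsilon/s .$$

*Proof.* We have
$$F(z)-\epsilon\le F((1-s)z+sx)\le(1-s)F(z)+sF(x)-s(1-s)wD_W(x,z).$$
Rearrange and divide by $s$. ∎

**Lemma 2.** *Let $\alpha_t>0$ and $y_t\ge0$ be arbitrary. Generate $x_t,z_t,w_t$ by steps 2 and 4 of Algorithm 1. Then $w_t\ge(w_0+\mu A_t)/3$ for $t<K$, and for every $x\in X$,*
$$\begin{aligned}\sum_{t\le K}\alpha_t\big[\mathcal L(x_t,y_t)-\mathcal L(x,y_t)\big]&+\sum_{t\le K}w_{t-1}D_W(x_t,z_{t-1})+\sum_{t<K}\frac{w_{t-1}}2D_W(z_t,x_t)\\&\le w_0D_W(x,x_0)+(J+1)^2A_K\nu .\end{aligned}$$

*Proof.* The map $\pi$ removes one binary digit $1$. By induction, $w_t\ge(\frac J{J+1})^j(w_0+\mu A_t)$, where $j\le J$ is the number of such digits in $t$. This proves the first claim.

Put $\ell_t=\alpha_t\mathcal L(\cdot,y_t)$ and
$$F_t=\sum_{s\in I_t}\ell_s+w_{\pi(t)}D_W(\cdot,z_{\pi(t)}).$$
For $c<K$, the function $F_c$ is $(w_{\pi(c)}+\mu a_c)$-strongly convex, and $z_c$ minimizes it up to $a_c\nu$. Lemma 1 with $s=1/(J+1)$ gives
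$$\sum_{s\in I_c}\ell_s(x)+w_{\pi(c)}D_W(x,z_{\pi(c)})-w_cD_W(x,z_c)\ge F_c(z_c)-(J+1)a_c\nu.\tag{A.1}$$
Lemma 1 with $s=1/2$, applied to step 2, gives
$$\ell_t(x)+w_{t-1}D_W(x,z_{t-1})\ge\ell_t(x_t)+w_{t-1}D_W(x_t,z_{t-1})+\frac{w_{t-1}}2D_W(x,x_t)-2\alpha_t\nu.\tag{A.2}$$

If $|I_t|=2^k$, let $C_t=\{t-2^i:0\le i<k\}$. Since $\pi(t-2^i)=t-2^{i+1}$, the blocks $I_c$ with $c\in C_t$ partition $I_t\setminus\{t\}$. Add (A.1) over $C_t$ to (A.2). The distance terms on the left telescope, so
$$\begin{aligned}F_t(x)\ge{}&\sum_{c\in C_t}\big[F_c(z_c)-(J+1)a_c\nu\big]\\&+\ell_t(x_t)+w_{t-1}D_W(x_t,z_{t-1})+\frac{w_{t-1}}2D_W(x,x_t)-2\alpha_t\nu .\end{aligned}$$

Use this at $z_t$ for $t<K$ and at $x$ for $t=K$, and sum. Each $c<K$ lies in exactly one $C_t$, namely for $t=c+|I_c|\le K$. Hence all terms $F_c(z_c)$ cancel, leaving $F_K(x)=\sum_t\ell_t(x)+w_0D_W(x,x_0)$ on the left.

Each index lies in at most one block of each length $1,2,\dots,K/2$, so $\sum_{c<K}a_c\le JA_K$. Finally, $J(J+1)+2\le(J+1)^2$. ∎

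## B Proofs of Theorem 1 and Corollary 1

The two projections satisfy, for $y\ge0$,
$$2\sigma\alpha_t\langle g(x_t),y-v_t\rangle\le\|y-v_{t-1}\|^2-\|y-v_t\|^2-\|v_t-v_{t-1}\|^2,$$
$$2\sigma\alpha_t\langle g(z_{t-1}),v_t-y_t\rangle\le\|v_t-v_{t-1}\|^2-\|v_t-y_t\|^2 .$$
Young's inequality gives
$$2\sigma\alpha_t\langle g(x_t)-g(z_{t-1}),v_t-y_t\rangle\le\|v_t-y_t\|^2+2\sigma^2\alpha_t^2L_g^2D_W(x_t,z_{t-1}).$$
Add these inequalities and use $\sigma\alpha_t^2L_g^2=w_{t-1}$:
$$\alpha_t\big[\mathcal L(x_t,y)-\mathcal L(x_t,y_t)\big]\le\frac{\|y-v_{t-1}\|^2-\|y-v_t\|^2}{2\sigma}+w_{t-1}D_W(x_t,z_{t-1}).$$
Sum over $t$, add Lemma 2, and apply Jensen's inequality:
$$\mathcal L(\bar x,y)-\mathcal L(x,\bar y)\le\frac{w_0D_W(x,x_0)+\|y-y_0\|^2/(2\sigma)}{A_K}+(J+1)^2\nu .$$

It remains to bound $A_K$. Put $\gamma=\mu\tau_0\le2$ and $r_t=\sqrt{1+\gamma A_t}\ge1$. Lemma 2 gives $\alpha_{t+1}\ge r_t/2$. If $\gamma=0$, then $A_K\ge K/2$. Otherwise
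$$r_{t+1}^2\ge r_t^2+\gamma r_t/2\ge(r_t+\gamma/5)^2 .$$
Hence $r_K\ge1+\gamma K/5$, which means $A_K\ge2K/5+\gamma K^2/25$. This proves Theorem 1.

For the corollary, take $x=x^*$ and maximize over $y\ge0$ with $\|y\|\le R$. This bounds $f(\bar x)-f^*+R\|[g(\bar x)]_+\|$. That quantity is at least $\mathrm{err}(\bar x)$, because $f(\bar x)-f^*\ge-\|y^*\|\,\|[g(\bar x)]_+\|$. Substituting $\tau_0$ finishes the proof. ∎

## C Proof of Theorem 2

The hard instance is a chain whose links overlap through a fractional summation kernel. The overlap brings the solution closer to $x_0$, and an inexact solver can conceal it.

Let $n=N+1$. Put $k_0=1$ and $k_d=(d+1)^\kappa-d^\kappa$ for $d\ge1$. For $j\in[n]$, define $k^j\in\mathbb R^{2n}$ by $k^j_i=k_{i-j}$ for $i\ge j$ and $k_i^j=0$ otherwise. Subscripts $\le t$ and $>t$ denote restrictions to those coordinates. We first prove a Hilbert-type inequality (cf. [9]).

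**Lemma 3.** *If $b=\sum_{j\le t}\lambda_jk^j$ with $\lambda\ge0$, then $\|b_{>t}\|\le6\kappa\|b_{\le t}\|$.*

*Proof.* For $i,l\ge1$ let $H_{il}=(i+l-1)^{\kappa-1}l^{-\kappa}$, which decreases in $l$. Since $k_0+\dots+k_d=(d+1)^\kappa$,
$$k_{d+i}\le\kappa(d+i)^{\kappa-1}=\kappa(d+1)^\kappa H_{i,d+1}\le\kappa\sum_{l=1}^{d+1}H_{il}k_{d+1-l}.$$
Take $d=t-j$ and sum with weights $\lambda_j$. This gives $0\le b_{t+i}\le\kappa\sum_{l\le t}H_{il}b_{t+1-l}$.

We have $H_{il}\le\max\{i,l\}^{\kappa-1}l^{-\kappa}$ and $\kappa\le1/4$. Splitting each sum at $i=l$ and comparing with integrals gives
$$\sum_lH_{il}l^{-1/2}\le(4+2)i^{-1/2},\qquad\sum_iH_{il}i^{-1/2}\le(2+4)l^{-1/2}.$$
Schur's test yields $\|H\|\le6$. ∎

**The instance.** Write $x=r(s,u)$ with $r=Dn^{\kappa-1/2}/\sqrt2$, $s\in\mathbb R^n$ and $u\in\mathbb R^{2n}$. Let $X$ be the nonnegative orthant and $x_0=0$. Define
$$\varphi_j=1-2\sum_{i<j}s_i-s_j-\langle k^j,u\rangle,\qquad f_0=4\varepsilon\max\{0,\varphi_1,\dots,\varphi_n\},$$
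$$f(x)=f_0+\frac\mu2\|x\|^2,\qquad g(x)=\frac{Lr}{\sqrt2}(Vs,-Vs).$$
The matrix $V\in\mathbb R^{2n\times n}$ has orthonormal columns, chosen below. Thus $g$ is $L$-Lipschitz, and feasibility means $s=0$.

The point with $s=0$ and $u=n^{-\kappa}\mathbf 1$ has norm $D$ and $f_0=0$. Hence $f^*\le\mu D^2/2\le\varepsilon/2$, and some solution has norm at most $D$.

Setting $s$ to zero increases $f$ by at most $8\varepsilon\sum_is_i$. Therefore any $y^*\ge0$ with $\langle y^*,g\rangle=8\varepsilon\sum_is_i$ is a multiplier. The positive and negative parts of a multiple of $V\mathbf 1$ give one with
$$\|y^*\|=\frac{16\varepsilon n^{1-\kappa}}{LD},\qquad\|y^*\|_1\le\sqrt{2n}\,\|y^*\|.$$
If an inequality asserted in the theorem fails, the corresponding norm is at most $2$, so the instance is admissible.

**The solver.** Let $X_t\subset X$ consist of the points with $s_{>t}=0$ and $u_{>t}=0$. At call $t$, write the multiplier as $(y_t^+,y_t^-)$. Choose column $t$ of $V$ orthogonal to the earlier columns and to $y_j^+-y_j^-$ for all $j\le t$. These are fewer than $2n$ conditions. After the last call, complete $V$ in the same way.

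The solver answers call $t$ with the exact minimizer over $X_t$. This answer, and the values of $g$ on $X_t$, depend only on columns already chosen. The construction is therefore consistent.

**The error is at most $\nu$.** The center at call $t$ lies in $X_{t-1}$. Merging the two quadratics, the subproblem becomes, up to a constant,
$$\psi(s,u)=f_0+\langle c,s\rangle+\frac1{2\tau}\|(s,u)-q\|^2 .$$
Here $\tau>0$ and $q\ge0$. The vector $c$ and both blocks of $q$ vanish on coordinates $\ge t$.

Let $(\hat s,\hat u)$ be the answer. On $X_t$ we have $\varphi_{t+1}=\dots=\varphi_n$. The optimality conditions give $\lambda_1,\dots,\lambda_{t+1}\ge0$, with sum at most $4\varepsilon$, such that:

- at the answer, $\sum_j\lambda_j\varphi_j=f_0$, and $\lambda_j>0$ only if $\varphi_j=f_0/(4\varepsilon)$;
- the answer minimizes over $X_t$ the function $\psi_\lambda\le\psi$ obtained by replacing $f_0$ with $\sum_j\lambda_j\varphi_j$.

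Put $b=\sum_{j\le t}\lambda_jk^j$. The function $\psi_\lambda$ is separable and $q\ge0$, so $\hat u_{\le t}\ge\tau b_{\le t}$. If $\lambda_j>0$, then $\varphi_j\ge0$ and hence $\langle k^j,\hat u\rangle\le1$. Therefore
$$\tau\|b_{\le t}\|^2\le\langle b,\hat u\rangle\le4\varepsilon.\tag{C.1}$$

Let $b'=b_t-\lambda_t\ge0$. Lemma 3 with $t-1$ gives $b'\le6\kappa\|b_{\le t}\|$. Separability also gives $\hat s_t=\tau(\lambda_t+2\lambda_{t+1})$ and $\hat u_t=\tau(\lambda_t+b')$. Thus, at the answer,
$$\varphi_{t+1}-\varphi_t=\hat u_t-\hat s_t=\tau(b'-2\lambda_{t+1}).$$
If $\lambda_{t+1}>0$, the left side is nonnegative. In all cases, then, $\lambda_{t+1}\le b'/2$.

On the coordinates $>t$, the function $\psi_\lambda$ equals $-\langle\zeta,\cdot\rangle+\|\cdot\|^2/(2\tau)$, where
$$\zeta=\big(\lambda_{t+1}e_{t+1},\ b_{>t}+\lambda_{t+1}k^{t+1}\big).$$
Lemma 3 gives $\|k^{t+1}\|^2\le1+36\kappa^2\le2$. Consequently
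$$\|\zeta\|\le\|b_{>t}\|+\sqrt3\,\lambda_{t+1}\le12\kappa\|b_{\le t}\| .$$
By (C.1),
$$\psi(\hat s,\hat u)-\inf_X\psi\le\frac\tau2\|\zeta\|^2\le288\kappa^2\varepsilon\le\nu .$$

**The output.** The output lies in $X_N$, where $\varphi_n=1-2\sum_is_i$. If $\sum_is_i\le1/4$, then $f-f^*\ge2\varepsilon-\varepsilon/2>\varepsilon$. Otherwise $\|s\|\ge1/(4\sqrt n)$, and
$$\|[g]_+\|=\frac{Lr}{\sqrt2}\|s\|\ge\frac{LD}{8n^{1-\kappa}},\qquad\|[g]_+\|_\infty\ge\frac{\|[g]_+\|}{\sqrt{2n}}\ge\frac{LD}{12n^{3/2-\kappa}}.$$
If either asserted inequality fails, the corresponding violation exceeds $\varepsilon$. ∎

## D Proof of Theorem 3

Squares and quotients of vectors are taken coordinatewise. The inequality $u\log(u/a)-u+a\ge0$, with $a=1/(nK)$, gives $\varpi(u)\ge2u$. At a regular step we have $t\ge2$, $\alpha_t\le2\alpha_{t-1}$, $\|d_t\|\le1$ and $\|c_t\|_\infty\le1$.

**Lemma 4.** *At a regular step, put $r=Tq_t/\sqrt{\alpha_t}$. Then $c_t=B_{t-1}l+sr$ with $\|l\|\le1$ and $1\le s\le\sqrt2$. Moreover, $|r_i|\le\beta_i^{t-1}$ and $r_i^2\le2\bar\beta\beta_i^{t-1}$. For every vector $a$,*
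$$\|(B_K)_i\|^2\le\|a\|^2+\sum_{t\text{ regular}}\alpha_t\big(c_{t,i}-\langle a,d_t\rangle\big)^2.\tag{D.1}$$

*Proof.* The vector $(0,e_t)$ is orthogonal to the earlier $q_j$. So the projection of $b_t$ on their span has norm at most $\sqrt{\alpha_t}$, and $s:=\langle b_t,q_t\rangle\in[1,\sqrt2]$. Applying $T/\sqrt{\alpha_t}$ to the expansion of $b_t$ gives the decomposition.

It follows that $|r_i|\le1+\|(B_{t-1})_i\|$. Since $\bar\beta\ge2$, this implies both bounds on $r_i$.

Coordinate $i$ of $T$ is the inner product with
$$\Big(a,\ \sum_{t\text{ regular}}\sqrt{\alpha_t}\,\big(c_{t,i}-\langle a,d_t\rangle\big)e_t\Big).$$
Bessel's inequality gives (D.1). ∎

**Lemma 5.** *Let $p^\circ$ maximize $Q(p)=U(p)+\langle p,B\xi\rangle-\sum_i\beta_i\varpi(p_i)$ on $\Delta_n$. For all $p\in\Delta_n$ and $u\in\mathbb R^n$,*
$$Q(p)+\langle p,u\rangle\le Q(p^\circ)+\sum_i\beta_ip_i^\circ\big(e^{u_i/\beta_i}-1\big).\tag{D.2}$$
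*Consequently, $\Phi\big(U-\langle\cdot,r^2/(2\beta)\rangle,[B,r],\beta\big)\le\Phi(U,B,\beta)$ for every $r$.*

*Proof.* Since $U$ is Lipschitz and $\varpi'(0+)=-\infty$, we have $p^\circ>0$. Optimality gives
$$Q(p)\le Q(p^\circ)-\sum_i\beta_i\big(p_i\log(p_i/p_i^\circ)-p_i+p_i^\circ\big).$$
Add $\langle p,u\rangle$ and maximize the right side over $p\ge0$ to get (D.2). For the second claim, take $u=\zeta r-r^2/(2\beta)$ with $\zeta\sim N(0,1)$. Then $\mathbb E e^{u_i/\beta_i}=1$. ∎

The next lemma shows that the absolute-value penalty pays for the curvature of $\Phi$.

**Lemma 6.** *Let $\chi(p)=\chi_0+\eta\langle p,c\rangle$ with $\|c\|_\infty\le1$. Suppose $c=Bl+sr$, where $l,s,r,\beta$ satisfy the bounds of Lemma 4. With $\hat p=\mathsf p(U,B,\beta)$,*
$$\Phi\big(U+\chi-|\chi|/6-\langle\cdot,r^2/\beta\rangle,B,\beta\big)\le\Phi(U,B,\beta)+\chi(\hat p)+\frac{\bar\beta}{2K}.$$

*Proof.* The function $\chi$ varies by at most $2\eta$ on $\Delta_n$. If $|\chi|\ge12\eta$ throughout, then $\chi-|\chi|/6\le\chi(\hat p)$ and the claim follows. We may therefore assume $|\chi|\le14\eta\le1$.

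Let $\Psi(\xi)=Q(p^\circ)$, with $Q$ as in Lemma 5. For an independent $\zeta\sim N(0,1)$, let $p'$ attain
$$\Psi'(\xi,\zeta)=\max_p\big\{Q(p)+\langle p,\zeta r-r^2/\beta\rangle-|\chi(p)|/6\big\}.$$
Put $Z(\xi)=\Psi(\xi)-\mathbb E_\zeta\Psi'(\xi,\zeta)$. The maximizers are unique, so these functions are continuously differentiable with bounded gradients. Testing $p^\circ$ in $\Psi'$ gives $Z\le2\bar\beta+1$.

Apply (D.2) at $p'$ with $u=(\zeta\pm\frac12)r-r^2/\beta$. For $a=\pm r_i/(2\beta_i)\in[-\frac12,\frac12]$, we have $\mathbb E_\zeta e^{u_i/\beta_i}=e^{a-2a^2}\le1+a$. Hence
$$Z\ge\tfrac16\mathbb E_\zeta|\chi(p')|+\tfrac12\big|\mathbb E_\zeta\langle p'-p^\circ,r\rangle\big|\ge0.\tag{D.3}$$

By Jensen's inequality in $\zeta$, the left side of the lemma is at most $\chi_0+\mathbb E\Psi'(\xi+\eta l,\zeta+\eta s)$. Differentiating along this shift and changing measure, that quantity equals
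$$\Phi(U,B,\beta)-\mathbb EZ+\mathbb E\chi(p')+\int_0^1\mathbb E\big[\chi(p')(R_v-1)\big]dv.\tag{D.4}$$
Here $R_v$ is the Gaussian likelihood ratio for the shift $v\eta(l,s)$. It has the law of $e^{aG-a^2/2}$, where $G\sim N(0,1)$ and $0\le a\le2\eta$.

The event $|G|>1/(32\eta)$ has probability at most $2e^{-2\Lambda}\le K^{-2}$. Outside it, $\eta|G|\le\frac14$ and $|e^{aG-a^2/2}-1|\le\frac1{12}$. Cauchy–Schwarz therefore gives
$$\mathbb E\big(\eta|\langle l,\xi\rangle|-\tfrac14\big)_+\le\frac\eta K,\qquad\mathbb E\big(|R_v-1|-\tfrac1{12}\big)_+\le\frac{3\eta}K .$$
By (D.3), the integral in (D.4) is at most $\frac12\mathbb EZ+3\eta/K$.

Next, $\nabla Z=B^\top(p^\circ-\mathbb E_\zeta p')$. Gaussian integration by parts and (D.3) give
$$\begin{aligned}\mathbb E\chi(p')-\chi(\hat p)&=-\eta\,\mathbb E[\langle l,\xi\rangle Z]+\eta s\,\mathbb E\langle p'-p^\circ,r\rangle\\&\le\tfrac14\mathbb EZ+\frac{(2\bar\beta+1)\eta}K+\tfrac14\mathbb EZ .\end{aligned}$$
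The multiples of $\mathbb EZ$ in (D.4) cancel, and $(2\bar\beta+4)\eta\le\bar\beta/2$. ∎

**Lemma 7.** *We have $P(\bar x)\le\omega$ and*
$$A_K\omega\le\sum_t\alpha_t\mathcal L(x_t,p_t)+\Gamma M\rho+\frac{2M}K\sum_t\|x_t-x_{t-1}\|_W .$$

*Proof.* Let $\Phi_t=\Phi(U_t,B_t,\beta^t)$. We bound $\Phi_K$ from above and below.

*Upper bound.* Fix $t$, suppress the arguments $B_{t-1}$ and $\beta=\beta^{t-1}$, and put $\tilde U=U_{t-1}+\theta\mathcal L(x_{t-1},\cdot)$. Testing the maximizers for $\tilde U$ in $\Phi_{t-1}$ gives
$$\Phi(\tilde U)\le\Phi_{t-1}+\theta\mathcal L(x_{t-1},p_t).$$

At a regular step, $\beta^t=\beta+\alpha_tr^2/\bar\beta$. Since $\varpi(u)\ge2u$ and $\beta_i\ge\bar\beta$, this change subtracts at least $2\alpha_t\langle p,r^2/\beta\rangle$ from the maximand. By Lemma 5, a quarter of that amount pays for the new column $\sqrt{\alpha_t}\,r$. Convexity of $\Phi$ in $U$ and Lemma 6 then give
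$$\begin{aligned}\Phi_t&\le\Phi\big(U_t-\alpha_t\langle\cdot,r^2/\beta\rangle\big)\\&\le(1-\alpha_t)\Phi_{t-1}+\alpha_t\Phi\big(\tilde U+\chi_t-|\chi_t|/6-\langle\cdot,r^2/\beta\rangle\big)\\&\le\Phi_{t-1}+\alpha_t\theta\mathcal L(x_t,p_t)+\bar\beta/(2K).\end{aligned}$$

At any other step, $\alpha_t=1/K$. The function $\mathcal L(x_t,\cdot)-\mathcal L(x_{t-1},\cdot)$ varies by at most $2M\|x_t-x_{t-1}\|_W$ on $\Delta_n$. The same convexity argument gives the last bound with $2\theta M\|x_t-x_{t-1}\|_W/K$ in place of $\bar\beta/(2K)$. As $\Phi_0\le-2\bar\beta$,
$$\Phi_K\le-\tfrac32\bar\beta+\theta\sum_t\alpha_t\mathcal L(x_t,p_t)+\frac{2\theta M}K\sum_t\|x_t-x_{t-1}\|_W.\tag{D.5}$$

*Lower bound.* Each $\hat h_i$ is convex and $M$-Lipschitz on the whole space. It satisfies $\hat h_i(Wx)\ge h_i(x)$ on $X$, with equality at $x_1,\dots,x_K$. In particular, $P(\bar x)\le\omega$.

The optimality conditions of (4.1) give $p^*\in\Delta_n$ and affine minorants $\ell_i$ of $\hat h_i$, tangent at $W\bar x$, such that
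$$f(x_t)+\sum_ip_i^*\ell_i(Wx_t)\ge\omega\qquad(t\in[K]).$$
Put $\epsilon_{t,i}=h_i(x_t)-\ell_i(Wx_t)\ge0$ and $\gamma_t=\mathcal L(x_t,p^*)-\omega$. Then $\gamma_t\ge\sum_ip_i^*\epsilon_{t,i}\ge0$. With $Y=\sum_t\alpha_t\gamma_t$, we have
$$\sum_{t\text{ regular}}\alpha_t(\gamma_t+\gamma_{t-1})\le3Y .$$
Since $\chi_t(p^*)=\theta(\gamma_t-\gamma_{t-1})$, it follows that $U_K(p^*)\ge\theta A_K\omega+\theta Y/2$.

Apply (D.1) with $a=\nabla\ell_i/M$, which has norm at most $1$. The residual equals $(\epsilon_{t,i}-\epsilon_{t-1,i})/(M\rho)$ and has absolute value at most $2$. Its square is therefore at most $2(\epsilon_{t,i}+\epsilon_{t-1,i})/(M\rho)$. Thus
$$\sum_ip_i^*\|(B_K)_i\|^2\le1+\frac{6Y}{M\rho}.$$
Taking $a=0$ in (D.1) gives $\beta_i^K\le\bar\beta+K/\bar\beta\le K\bar\beta$. Using $\Lambda/\bar\beta=\eta/12$, we obtain
$$\sum_i\beta_i^K\varpi(p_i^*)\le\Lambda\sum_ip_i^*\beta_i^K+\bar\beta\le\Lambda\bar\beta+\frac\eta{12}+\frac{\theta Y}2+\bar\beta .$$
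Testing $p^*$ now gives $\Phi_K\ge\theta A_K\omega-\Lambda\bar\beta-\frac32\bar\beta$. Compare with (D.5), and note that $\Lambda\bar\beta/\theta=\Gamma M\rho$. ∎

**Main proof of Theorem 3.** The weight starts at its minimum and at most doubles in each iteration. So there are fewer than $K$ halvings and fewer than $3K$ calls. Put
$$S=\sum_{t\le K}\|x_t-z_{t-1}\|_W^2+\sum_{t<K}\|z_t-x_t\|_W^2 .$$
The last term of Lemma 7 is at most
$$2M\sqrt{2S/K}\le\frac{w_0S}{24}+\frac{48M^2}{w_0K}.$$
The distance terms on the left of Lemma 2 total at least $w_0S/12$. Each of $\Gamma M\rho$, $48M^2/(w_0K)$ and $(J+1)^2A_K\nu$ is at most $K\bar\varepsilon$. Adding the two lemmas gives
$$A_K\big[P(\bar x)-\mathcal L(x,\bar p)\big]+\frac{w_0S}{24}\le K\bar\varepsilon\Big(3+\frac{\|x-x_0\|_W^2}{2D^2}\Big).\tag{D.6}$$
At $x=x^*$ the bracket is nonnegative, so $S\le84D^2$. It remains to prove $A_K\ge K/2$.

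Suppose iteration $t$ contains a halving, and let $x'$ be its last rejected point. Put $a=\|x_t-z_{t-1}\|_W$ and $b=\|x'-z_{t-1}\|_W>\rho/2$. Take twice (A.2) for the accepted call, evaluated at $x'$. Add (A.2) for the rejected call, which has weight $2\alpha_t\le1$, evaluated at $x_t$. The Lagrangians cancel, leaving
$$b^2-a^2\ge\tfrac32(b-a)^2-\frac{16\alpha_t\nu}{w_{t-1}}\ge\tfrac32(b-a)^2-\frac{24D^2}K .$$
If $a<b/10$, then $b^2\le120D^2/K<\rho^2/4$, a contradiction. Hence $a\ge\rho/20$.

Call $t\ge2$ a *reset* if it contains a halving or if $\|z_{t-1}-x_{t-1}\|_W>\rho/2$. Each reset contributes its own term of size at least $(\rho/20)^2=400JD^2/K$ to $S$. There are therefore at most $0.21K/J$ resets.

At every other iteration $t\ge2$, we have $\alpha_t=\min\{1,2\alpha_{t-1}\}$. So at most $J(1+0.21K/J)\le K/2$ iterations have $\alpha_t<1$, where we used $K\ge16$. Thus $A_K\ge K/2$, and (D.6) proves the theorem. ∎

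## E Proofs of Corollaries 2 and 3

**Minimizing $P$.** Theorem 3 with $\bar\varepsilon=\varepsilon/7$ gives $P(\bar x)-P(x^*)\le\varepsilon$ in $\tilde O(1+(MD/\varepsilon)^{2/3})$ calls.

If $\mu>0$, restart from the previous output with $D_k=2^{-k}D$ and target $\varepsilon_k=\max\{\varepsilon,\mu D_k^2/8\}$. Stop after the first stage with $\varepsilon_k=\varepsilon$. The inequality $P(x)-P(x^*)\ge\mu D_W(x,x^*)$ justifies each new distance bound.

There are logarithmically many stages, and $MD_k/\varepsilon_k\le M\sqrt{8/(\mu\varepsilon)}$ in each. The total is $\tilde O(1+(M^2/(\mu\varepsilon))^{1/3})$ calls. Every horizon is at most $N$, so the stated $\nu$ is admissible.

**Proof of Corollary 2.** Take $h_i=Mg_i/G_i$ and $h_{m+1}=0$. A call with weights $p$ is a call for (2.1) with $y_i=Mp_i/G_i$.

Let $V(x)=\max_i[g_i(x)]_+/G_i$ and $M^*=\sum_iG_iy_i^*$. Then
$$P=f+MV\ge f^*+(M-M^*)V,\qquad P(x^*)=f^* .$$
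Thus $P(x)\le f^*+\varepsilon$ implies $f(x)\le f^*+\varepsilon$ and $|[g(x)]_+|\le|(G_i)_i|\,V(x)\le\varepsilon$. ∎

**Proof of Corollary 3.** At a feasible point $q$, put $\phi_0=f-f(q)$ and use the regularized improvement function
$$P_q=\varrho D_W(\cdot,q)+\max_{0\le i\le m}\big\{\phi_i+\varrho D_W(\cdot,q)\big\}.$$
It has the form of Section 4 with $\mu=\varrho$ and $M=G+\varrho D_X$, and $P_q(q)=0$. The restart scheme finds an $\epsilon$-minimizer $x^+$ in $\tilde O(\epsilon^{-1/3})$ calls of accuracy $\tilde\Theta(\epsilon)$.

If $P_q(x^+)\le-\epsilon$, then $x^+$ is feasible and $f(x^+)\le f(q)-\epsilon$. In that case, replace $q$ by $x^+$. This happens $O(1/\epsilon)$ times.

Otherwise, return $q$. The minimizer $\hat x$ of $P_q$ satisfies $-2\epsilon<P_q(\hat x)\le0$. It is therefore feasible, and strong convexity gives $\varrho D_W(\hat x,q)\le2\epsilon$. Its optimality conditions give $p\in\Delta_{m+1}$ with
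$$0\in\sum_{i=0}^mp_i\partial\phi_i(\hat x)+2\varrho W^\top W(\hat x-q)+N_X(\hat x).$$
Whenever $p_i>0$, we have $\phi_i(\hat x)=P_q(\hat x)-2\varrho D_W(\hat x,q)\in[-6\epsilon,0]$.

The stationarity residual and $\|\hat x-q\|$ are both $O(\sqrt\epsilon)$. Taking $\epsilon=c\varepsilon^2$, with a small $c$ depending only on $\varrho$ and $W$, completes the proof. ∎
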